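# Minimax Rates for Repeated Comparison of Regression Curves with One Reference Sample

Claude

*Autonomous unpublished manuscript*

*One noisy sample of a reference curve is compared with $k$ new curves, each of which may be chosen in the light of earlier decisions and measurements. Every curve has of order $n$ observations, and the differences have Hölder smoothness $s\ge1/2$. We propose a test that pools a limited number of accepted curves into the reference. It assumes well-spread fixed designs, sub-Gaussian errors and Hölder-$\frac12$ curves, with known bounds, but it does not use $s$. For $n\le k\le\exp\{n^{1/(2s+1)}\}$ it controls the probability of any wrong decision at separation of order $(\sqrt{\ln k}/n)^{2s/(4s+1)}$. For Gaussian errors and an equispaced design this rate is minimax. It stays minimax if the reference curve is known exactly, or alternatively if errors are controlled only one comparison at a time. In the same Gaussian model, a test that is applied unchanged to the original reference cannot keep this rate. Over $n^A$ comparisons, the best exponent of such tests tends to the estimation exponent $s/(2s+1)$ as $A$ grows. If their acceptance regions are convex, the estimation rate is reached after $n^{2/(2s+1)}$ comparisons.*

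**Keywords** Adaptive data analysis; Comparison of regression curves; Minimax separation rate; Profile monitoring; Reference sample.

**Mathematics Subject Classification** Primary 62G10; Secondary 62C20, 62G08.

## 1. Introduction

In quality control, one curve is certified as good and every later curve is compared with it. The observations are

$$y_{tj}=f_t(x_{tj})+\varepsilon_{tj},\qquad j=1,\ldots,n_t,\quad t=0,1,\ldots,k,$$

where $x_{tj}\in[0,1)$, the sizes $n_t$ are of order $n$, and sample $0$ comes from the certified curve. When sample $t$ arrives, we test

$$H_0:f_t=f_0\quad\text{versus}\quad H_1:f_t\ne f_0\tag{1}$$

and announce the decision. Production is adjusted after inspection. Thus $f_t$ may depend on earlier decisions, and through them on the errors in sample $0$.

A single comparison has been studied at length; see Hall and Hart (1990) and Dette and Neumeyer (2001). A difference of smoothness $s$ can be detected at $L^2$ distance $n^{-2s/(4s+1)}$ (Ingster and Suslina, 2003), with an iterated logarithm added when $s$ is unknown (Spokoiny, 1996). This is smaller, by a power of $n$, than the estimation rate $n^{-s/(2s+1)}$ (Stone, 1982). Zou et al. (2010) built an adaptive test from the generalized likelihood ratio of Fan et al. (2001) and the bandwidth rule of Guerre and Lavergne (2005). In their semiconductor example, accepted curves are added to the reference, and they warn that a wrongly accepted curve may spoil it. Self-starting control charts update in the same way (Hawkins, 1987). Theory for one comparison does not say whether updating can be made safe, or whether it is safer to leave the reference alone.

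The closest general results concern adaptive data analysis. Added noise allows $k$ adaptively chosen queries to be answered with error of order $k^{1/4}n^{-1/2}$, up to logarithms (Bassily et al., 2016). For lower bounds, see Hardt and Ullman (2014) and Wang et al. (2016). Logarithmic dependence on $k$ is possible when only a few answers are positive (Blum and Hardt, 2015; Dwork et al., 2015; Nakkiran and Błasiok, 2018), but in (1) both decisions may occur arbitrarily often. Dwork et al. (2012) showed that memory helps in differential privacy. Hardt and Woodruff (2013) and Ahmadian et al. (2025) gave adaptive attacks on linear sketches of a norm. These results do not determine the separation rate for (1).

In this article we answer both questions about the reference, for $s\ge1/2$.

1. **Updating can be made safe.** We pool accepted curves up to a number that depends on the resolution, and then stop. Assume well-spread designs, sub-Gaussian errors and Hölder-$\frac12$ curves, with known bounds. For $n\le k\le\exp\{n^{1/(2s+1)}\}$, the test then makes no error, with prescribed probability, at separation of order $(\sqrt{\ln k}/n)^{2s/(4s+1)}$.
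2. **This rate is optimal** for Gaussian errors and an equispaced design. Knowing $f_0$ would not improve it. Neither would weakening the requirement to a bound on each error probability separately.
3. **Leaving the reference alone is not safe.** In the same Gaussian model, consider any one test, possibly randomized, applied to each new sample and sample $0$. For every $\epsilon>0$ there is an $A$ such that it fails at separation $n^{-s/(2s+1)-\epsilon}$ within $n^A$ comparisons, for large $n$.

Section 2 gives the procedure and the results. Section 3 compares the rates for twice differentiable differences and lists what remains open. All proofs are in the Appendix.

## 2. Methodology

### 2.1. *Testing Procedure*

A *procedure* gives decisions $\phi_t\in\{0,1\}$, where $1$ means rejection. The decision $\phi_t$ is a function of samples $0,\ldots,t$ and a private random element $U$.

A *process* consists of a curve $f_0$ and rules that choose $f_t$ as a function of samples $1,\ldots,t-1$, the decisions $\phi_1,\ldots,\phi_{t-1}$ and a random element $\omega$. These rules may be designed with knowledge of $f_0$ and of the procedure, but they do not see sample $0$ or $U$. All rules are measurable, and $U$, $\omega$ and the errors are independent.

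Let $n$ be a power of two, and divide $[0,1)$ into $n$ equal cells. Suppose that each cell contains at least two design points of each curve. Split these points in advance into two nonempty groups. Let $\bar y^{(a)}_{ti}$, $a=1,2$, be the two mean responses of curve $t$ in cell $i$.

The resolution $D$ ranges over the geometric grid $\mathcal D=\{1,2,4,\ldots,n\}$, which has $J=1+\log_2n$ elements. With blocks $I_b=[(b-1)/D,b/D)$, define $Z^{(a)}_{t,D}\in\mathbb R^D$ and its target $\theta_{t,D}$ by

$$\big(Z^{(a)}_{t,D}\big)_b=\sqrt{D/n}\sum_{i:\ \text{cell }i\subset I_b}\bar y^{(a)}_{ti},\qquad(\theta_{t,D})_b=\sqrt{nD}\int_{I_b}f_t .\tag{2}$$

Fix an error probability $\alpha\in(0,1/3]$, and put

$$\ell_t=\ln(30Jt^2/\alpha),\qquad r_{t,D}^2=\sqrt{D\ell_t}+\ell_t,\qquad m_{t,D}=\Big\lceil\sqrt{D/\ell_t}\Big\rceil .\tag{3}$$

At time $t$, each resolution $D$ is in one of two phases.

- **Phase 1.** Fewer than $m_{t,D}$ of the curves $1,\ldots,t-1$ have been accepted. Set $R^{(a)}_{t,D}=Z^{(a)}_{0,D}$ and $\gamma_{t,D}=24$.
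- **Phase 2.** Otherwise, let $R^{(a)}_{t,D}$ be the mean of $Z^{(a)}_{u,D}$ over the first $m_{t,D}$ accepted curves $u$. Set $\gamma_{t,D}=326$.

The statistic is

$$T_{t,D}=\big\langle Z^{(1)}_{t,D}-R^{(1)}_{t,D},\ Z^{(2)}_{t,D}-R^{(2)}_{t,D}\big\rangle .$$

The product of two groups removes the need to estimate the individual variances. Let $\kappa=\max\{\sigma,L\}$, with $\sigma$ and $L$ as in the conditions below. The test is

$$\text{Reject curve }t\quad\text{if }T_{t,D}>\gamma_{t,D}\,\kappa^2r_{t,D}^2\ \text{ for some }D\in\mathcal D .\tag{4}$$

It uses neither the horizon $k$ nor the smoothness $s$.

**Remark 2.1.** The pool size satisfies

$$m_{t,D}\,\ell_t\le r_{t,D}^2,\qquad D/m_{t,D}+\ell_t\le r_{t,D}^2 .\tag{5}$$

By the first inequality, the decisions made in Phase 1 reveal too little about sample $0$ to mislead the test. This step is the description-length argument of Dwork et al. (2015) and Blum and Hardt (2015). By the second, the pooled reference has total noise of order $r_{t,D}$, so it remains usable even if that noise becomes known. The two requirements meet exactly at the testing rate. A related identity between the sample sizes for testing and estimation appears in Gerber and Polyanskiy (2024).

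**Remark 2.2.** Every curve in the pool at resolution $D$ was checked against sample $0$ at that resolution, so biases cannot compound. A running mean of all accepted observations can be made to drift (Kloft and Laskov, 2012).

### 2.2. *Main Results*

We use the following conditions.

**Conditions**

(C1) The designs are nonrandom, $n$ is a power of two, and each of the $n$ cells contains at least two design points of each curve.

(C2) The errors are independent, and $E\exp(u\varepsilon_{tj})\le\exp(\sigma^2u^2/2)$ for all real $u$.

(C3) Every curve, including $f_0$, satisfies $|f_t(x)-f_t(x')|\le L|x-x'|^{1/2}$.

(C4) The number $n$ is a power of two, $n_t=2n$, $x_{tj}=(j-\frac12)/(2n)$, and the errors are independent $N(0,\sigma^2)$.

**Remark 2.3.** Conditions C1–C3 allow unequal designs, unequal sample sizes, and a different error distribution at every point. The bounds $\sigma,L>0$ are known. Condition C4 is a special case of C1 and C2, and is the model for the lower bounds.

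Let $\mathcal H(s,L)$ consist of the functions $g$ with $|g|\le L$ and $|g^{(q)}(x)-g^{(q)}(x')|\le L|x-x'|^{s-q}$, where $q=\lceil s\rceil-1$. We write $\|\cdot\|$ for the $L^2$ norm and $|\cdot|$ for the Euclidean norm. Constants $c,C>0$, and the meaning of "large $n$", depend only on $s,L,\sigma$ and $\alpha$.

The first theorem holds for every $n$ and for an unending stream.

**Theorem 2.1.** *Under Conditions* C1–C3, *for every process, the test* (4) *has the following properties with probability at least* $1-\alpha$, *simultaneously for all* $t\ge1$.

(i) *If* $f_t=f_0$, *then curve* $t$ *is accepted.*

(ii) *If curve* $t$ *is accepted and* $f_t-f_0\in\mathcal H(s,L)$ *for some* $s\ge1/2$, *then*

$$\|f_t-f_0\|\le C\Big\{\big(\sqrt{\ell_t}/n\big)^{2s/(4s+1)}+\sqrt{\ell_t/n}\Big\}.$$

(iii) *For every* $D$ *in Phase* 2 *and* $a=1,2$, *we have* $|R^{(a)}_{t,D}-\theta_{0,D}|\le16\kappa r_{t,D}$.

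Part (iii) addresses the warning of Zou et al. (2010). Inferior curves may enter the reference, but they cannot move it by more than a constant multiple of the detection limit.

To discuss optimality, fix $s\ge1/2$. Decision $t$ is an *error at separation* $\rho$ in either of two cases:

- $f_t=f_0$ and $\phi_t=1$;
- $f_t-f_0\in\mathcal H(s,L)$, $\|f_t-f_0\|\ge\rho$ and $\phi_t=0$.

Call this event $E_t(\rho)$. Consider the per-comparison and familywise requirements

$$\text{(PC)}\quad\max_{t\le k}P\{E_t(\rho)\}\le\alpha,\qquad\qquad\text{(FW)}\quad P\Big\{\bigcup_{t\le k}E_t(\rho)\Big\}\le\alpha .$$

Each must hold for all processes satisfying C3. Let $\rho^{\rm PC}_{n,k}$ and $\rho^{\rm FW}_{n,k}$ be the infima of the $\rho$ at which some procedure meets the respective requirement. Let $\rho^{\rm OR}_{n,k}$ be the infimum for (FW) over oracle procedures, which are told $f_0$. Both $\rho^{\rm PC}_{n,k}$ and $\rho^{\rm OR}_{n,k}$ are at most $\rho^{\rm FW}_{n,k}$.

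**Theorem 2.2.** *Assume Condition* C4 *and* $s\ge1/2$. *For large* $n$ *and all* $k\ge1$, *with* $\ell=\ln\{e+kn^{-2/(4s+1)}\}$,

$$\min\{\rho^{\rm PC}_{n,k},\rho^{\rm OR}_{n,k}\}\ge c\min\Big\{\big(\sqrt\ell/n\big)^{2s/(4s+1)},\ n^{-s/(2s+1)}\Big\}.$$

**Corollary 2.1.** *Assume Condition* C4 *and* $s\ge1/2$. *For large* $n$, *uniformly in* $n\le k\le\exp\{n^{1/(2s+1)}\}$,

$$\rho^{\rm PC}_{n,k}\asymp\rho^{\rm FW}_{n,k}\asymp\rho^{\rm OR}_{n,k}\asymp\big(\sqrt{\ln k}/n\big)^{2s/(4s+1)},$$

*and the test* (4) *attains this rate.*

In this range, one noisy reference sample gives the same familywise rate as the true curve.

**Remark 2.4.** Without feedback, each comparison is an ordinary two-sample problem, and the per-comparison rate does not depend on $k$. With feedback, it carries the whole price of multiplicity once $k\ge n$. The process that proves this is not hostile. It tries to hit $f_0$ by sampling from its own posterior distribution. The proof adapts the information-ratio idea of Russo and Van Roy (2016).

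### 2.3. *Tests with a Fixed Reference*

A procedure is a *fixed test* if

$$\phi_t=\psi(\text{sample }0,\ \text{sample }t,\ U_0,\ U_t)$$

for one function $\psi$. Here $U_0$ is a private random element kept for all comparisons, and $U_1,U_2,\ldots$ are i.i.d. and independent of $U_0$. Any two-sample test used repeatedly against sample $0$ is of this form. This includes the test of Zou et al. (2010) with wild bootstrap critical values.

A fixed test is *convex* if it does not use $U_t$ and, given sample $0$ and $U_0$, accepts on a convex set of response vectors. Examples are tests that compare a nonnegative quadratic form, a supremum norm, or a maximum of these over bandwidths with a preset critical value.

Let $\rho^{\rm fix}_{n,k}$ and $\rho^{\rm cvx}_{n,k}$ be the infima for the weaker requirement (PC) over these two classes.

**Proposition 2.1.** *Under Condition* C4, *for* $s\ge1/2$ *and all* $k$,

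$$\rho^{\rm PC}_{n,k}\le\rho^{\rm fix}_{n,k}\le\rho^{\rm cvx}_{n,k}\le Cn^{-s/(2s+1)} .$$

This bound comes from simply estimating both curves. With Theorem 2.2, it gives $\rho^{\rm PC}_{n,k}\asymp n^{-s/(2s+1)}$ for $k\ge\exp\{n^{1/(2s+1)}\}$. Fixed tests come close to that rate exponentially sooner.

**Theorem 2.3.** *Assume Condition* C4 *and* $s\ge1/2$. *For large* $n$, *all* $A>0$ *and all* $k\ge n^A$,

$$\rho^{\rm fix}_{n,k}\ge c\,(\ln n)^{-9}\,n^{-\frac{s}{2s+1}-\frac{9}{(2s+1)^2A}} .$$

The number $A$ may depend on $n$. For $A=\ln n$, the bound matches Proposition 2.1 up to a power of $\ln n$. For convex tests the loss starts earlier and the limiting rate is exact.

**Theorem 2.4.** *Assume Condition* C4 *and* $s\ge1/2$. *For large* $n$ *and all* $k\ge1$,

$$\rho^{\rm cvx}_{n,k}\ge c\min\{k^{1/4}n^{-1/2},\ n^{-s/(2s+1)}\}.$$

*In particular,* $\rho^{\rm cvx}_{n,k}\asymp n^{-s/(2s+1)}$ *for* $k\ge n^{2/(2s+1)}$.

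**Remark 2.5.** A valid fixed test must accept most posterior draws of $f_0$, and these lie at estimation distance from one another. The difficulty in Theorem 2.3 is to find a distant accepted curve with polynomially many decisions. The acceptance region is arbitrary, and a random walk in it might be trapped. Random-walk attacks such as that of Zhang et al. (2024) assume a mixing condition. Lemma A.5 needs none. It uses a hierarchy of Markov chains, each driven by time averages of the previous ones, and the averaging excludes traps.

## 3. Performance Assessment

Table 1 specializes the results to $s=2$, which corresponds to the exponent $4/9$ in Zou et al. (2010). The comparison is theoretical, and no simulation is reported.

**Table 1.** Separation rates under Condition C4 for $s=2$

| Procedure | Requirement | Horizon | Rate |
|---|---|---|---|
| Best oracle procedure | FW | $n\le k\le\exp(n^{1/5})$ | $(\ln k)^{2/9}n^{-4/9}$ |
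| Best procedure, and test (4) | PC or FW | $n\le k\le\exp(n^{1/5})$ | $(\ln k)^{2/9}n^{-4/9}$ |
| Best fixed test | PC | $k\ge n^A$ | between $(\ln n)^{-9}n^{-2/5-9/(25A)}$ and $n^{-2/5}$ |
| Best convex fixed test | PC | $k\ge n^{2/5}$ | $n^{-2/5}$ |

At the relevant resolution, the test (4) pools about $n^{1/9}$ curves, up to a power of $\ln k$. Convex fixed tests lose the rate $n^{-4/9}$ as soon as $k/n^{2/9}\to\infty$. All fixed tests lose a power of $n$ once $A>8.1$.

The results have the following limits. The constants in (4) are chosen for a short proof and are conservative. For $k<n$, the bounds determine $\rho^{\rm PC}_{n,k}$ in general only up to a power of $\ln n$. The dependence on $A$ in Theorem 2.3 is not claimed to be sharp. Finally, Theorems 2.3 and 2.4 do not cover tests that keep sample $0$ but change $\psi$ with time; for those we have only Theorem 2.2.

## Appendix

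Let $\Pi_D$ be the $L^2$ projection on functions that are constant on each block $I_b$. By (2),

$$|\theta_{t,D}-\theta_{0,D}|^2=n\|\Pi_D(f_t-f_0)\|^2 .\tag{A.1}$$

The first lemma is standard; compare Arias-Castro et al. (2018).

**Lemma A.1.** *For* $g\in\mathcal H(s,L)$ *and* $D\in\mathcal D$, *we have* $\|g\|\le C(\|\Pi_Dg\|+D^{-s})$.

*Proof.* Let $q$ be the least power of two with $q\ge\lceil s\rceil$. If $D<q$, use $\|g\|\le L$.

Otherwise, group the blocks into intervals $I$ of $q$ consecutive blocks. On each $I$, the function $g$ is uniformly within $L(q/D)^s$ of a polynomial $g_I$ of degree less than $q$. If such a polynomial has mean zero on all $q$ blocks, it has $q$ distinct zeros and vanishes. Equivalence of norms and rescaling therefore give $\|g_I\|_{L^2(I)}\le C\|\Pi_Dg_I\|_{L^2(I)}$. Sum the squares over $I$ and apply the triangle inequality. ∎

For the upper bounds, divide the responses by $\kappa$, so that $\kappa=1$, and omit the index $D$. Write

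$$Z_t^{(a)}=\theta_t+e_t^{(a)},\qquad\Delta_t=\theta_t-\theta_0,\qquad w_t^{(a)}=R_t^{(a)}-\theta_0 .$$

Split $e_t^{(a)}$ into a discretization bias and the contribution $\xi_t^{(a)}$ of the errors. By C3, the bias of each $\bar y_{ti}^{(a)}$ relative to the cell average of $f_t$ is at most $n^{-1/2}$. Hence the bias vector has norm at most $1$. By C2, the vectors $\xi_t^{(a)}$ are independent and satisfy $E\exp\langle v,\xi_t^{(a)}\rangle\le\exp(|v|^2/2)$.

Consequently, for $x\ge4$ and any $v$ independent of $\xi_t^{(a)}$,

$$P\{|\langle v,e_t^{(a)}\rangle|>2|v|\sqrt x\}\le2e^{-x},\qquad P\{|\xi_t^{(a)}|^2>2D+4x\}\le e^{-x}.\tag{A.2}$$

The first bound is Chernoff's, together with $1+\sqrt{2x}\le2\sqrt x$. For the second, let $\zeta$ be an independent standard normal vector. Then $E\exp(|\xi|^2/4)=E\exp(\langle\zeta,\xi\rangle/\sqrt2)\le2^{D/2}$, and Markov's inequality applies.

**Lemma A.2.** *Under Conditions* C1–C3, *with probability at least* $1-\alpha$, *the following hold for all* $t\ge1$, $D\in\mathcal D$ *and* $a=1,2$.

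(a) $|\langle\Delta_t-w_t^{(3-a)},e_t^{(a)}\rangle|\le2|\Delta_t-w_t^{(3-a)}|\sqrt{\ell_t}$.

(b) *For* $u\in\{0,t\}$, *we have* $|e_u^{(a)}|\sqrt{\ell_t}\le3r_t^2$ *and* $|\langle e_u^{(1)},e_u^{(2)}\rangle|\le6r_t^2$.

(c) *In Phase* 1, $|\langle\Delta_t,e_0^{(a)}\rangle|\le2|\Delta_t|r_t$.

(d) *For every* $S\subset\{1,\ldots,t-1\}$ *of size* $m_t$, *we have* $|m_t^{-1}\sum_{u\in S}e_u^{(a)}|\le4r_t$.

*Proof.* Fix $t$ and $D$, and note that $\ell_t\ge\max\{4,\ln t\}$.

(a) The vector $\Delta_t-w_t^{(3-a)}$ is independent of $\xi_t^{(a)}$. By (A.2), the failure probability is at most $4e^{-\ell_t}$.

(b) The second bound in (A.2), applied to four vectors, gives $|e_u^{(a)}|\le3\sqrt{D+\ell_t}$. Also $\sqrt{(D+\ell_t)\ell_t}\le r_t^2$. Since $e_u^{(1)}$ is independent of $\xi_u^{(2)}$, the first bound controls the two inner products. The failure probability is at most $8e^{-\ell_t}$.

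(c) At most $t^{m_t-1}\le e^{(m_t-1)\ell_t}$ strings of $t-1$ decisions contain fewer than $m_t$ acceptances. For each such string, run the process with that string in place of the actual decisions. The resulting value of $\Delta_t$ depends only on $\omega$ and the errors of samples $1,\ldots,t-1$. It is therefore independent of $\xi_0^{(a)}$. In Phase 1, the actual $\Delta_t$ is one of these values. Apply (A.2) to each of them with $x=m_t\ell_t$, which is at most $r_t^2$ by (5). The failure probability is at most $4e^{-\ell_t}$.

(d) There are at most $e^{m_t\ell_t}$ sets $S$. For each, $m_t^{-1/2}\sum_{u\in S}\xi_u^{(a)}$ satisfies the same exponential bound as a single $\xi_u^{(a)}$. Take $x=2m_t\ell_t$ in (A.2). Outside probability $2e^{-\ell_t}$, for all $S$ and $a$,

$$\Big|m_t^{-1}\sum_{u\in S}\xi_u^{(a)}\Big|^2\le2D/m_t+8\ell_t\le8r_t^2 .$$

The bias adds at most $1\le r_t/2$ to the norm.

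The total failure probability is at most $18J\sum_te^{-\ell_t}=(18/30)(\pi^2/6)\alpha<\alpha$. ∎

*Proof of Theorem 2.1.* Work on the event of Lemma A.2. We have

$$T_t=\langle\Delta_t-w_t^{(1)},\Delta_t-w_t^{(2)}\rangle+\sum_{a=1}^2\langle\Delta_t-w_t^{(3-a)},e_t^{(a)}\rangle+\langle e_t^{(1)},e_t^{(2)}\rangle .$$

In Phase 1, $w_t^{(a)}=e_0^{(a)}$. Parts (a)–(c) and $\sqrt{\ell_t}\le r_t$ give

$$\big|T_t-|\Delta_t|^2\big|\le(4|\Delta_t|r_t+6r_t^2)+(4|\Delta_t|r_t+12r_t^2)+6r_t^2=8|\Delta_t|r_t+24r_t^2 .$$

Thus $\Delta_t=0$ implies $T_t\le24r_t^2$, and $T_t\le24r_t^2$ implies $|\Delta_t|\le12r_t$.

In Phase 2, let $u$ be one of the first $m_t$ accepted curves. It had fewer than $m_t\le m_u$ accepted predecessors. So this resolution was in Phase 1 at time $u$, and $|\Delta_u|\le12r_u\le12r_t$. With (d), this gives $|w_t^{(a)}|\le16r_t$, which is (iii). Parts (a) and (b) now give

$$\big|T_t-|\Delta_t|^2\big|\le(32|\Delta_t|r_t+256r_t^2)+(4|\Delta_t|r_t+64r_t^2)+6r_t^2=36|\Delta_t|r_t+326r_t^2 .$$

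Thus $\Delta_t=0$ implies $T_t\le326r_t^2$, and $T_t\le326r_t^2$ implies $|\Delta_t|\le50r_t$.

This proves (i). By (A.1) and Lemma A.1, an accepted curve with $f_t-f_0\in\mathcal H(s,L)$ satisfies

$$\|f_t-f_0\|^2\le C\big\{(\sqrt{D\ell_t}+\ell_t)/n+D^{-2s}\big\}\quad\text{for all }D\in\mathcal D .$$

For (ii), take the largest power of two $D\le\max\{1,(n^2/\ell_t)^{1/(4s+1)}\}$. ∎

*Proof of Proposition 2.1.* Only the last inequality needs proof. Take the largest power of two $D\le n^{1/(2s+1)}$. By (A.2), there is a $C$ such that, for each $t$, we have $|e_t^{(1)}|+|e_0^{(1)}|\le C\sqrt D$ with probability at least $1-\alpha$.

Accept when $|Z_t^{(1)}-Z_0^{(1)}|\le C\sqrt D$. This is a convex fixed test. On the event above it accepts $f_0$, and acceptance implies $|\Delta_t|\le2C\sqrt D$. Apply (A.1) and Lemma A.1. ∎

From here on we assume C4 and return to the original scale. Let $\mathcal Q=\{-1,1\}^D$.

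**Lemma A.3.** *There is a* $c_0=c_0(s,L,\sigma)>0$ *with the following property. Suppose that* $D\in\mathcal D$, $\tau>0$ *and*

$$\tau^2D^{2s+1}\le c_0n .\tag{A.3}$$

*Then there are curves* $f^z$, *linear in* $z\in[-1,1]^D$, *such that:*

(a) *Each* $f^z$ *satisfies* C3, *and* $f^z-f^{z'}\in\mathcal H(s,L)$.

(b) $\|f^z-f^{z'}\|\ge\sigma\tau|z-z'|/(2\sqrt n)$.

(c) *A fixed invertible linear map turns a sample from* $f^z$ *into* $Y=\tau z+\xi$, *with* $\xi\sim N(0,I_D)$, *and an independent standard normal residual vector.*

(d) *Let* $z_0$ *be uniform on* $\mathcal Q$ *and* $Y_0=\tau z_0+\xi$. *Let* $z'\in\mathcal Q$ *be conditionally independent of* $z_0$ *given* $Y_0$. *If* $\tau\le1/80$ *and* $D\ge256$, *then* $P\{\langle z',z_0\rangle>D/2\}\le1/40$.

*Proof.* Take a $C^\infty$ function $\beta:\mathbb R\to[0,1]$ supported in $[0,1]$ and equal to $1$ on $[1/4,3/4]$. Let $v^2=\sum_j\beta(Dx_{tj})^2$, which lies in $[n/D,2n/D]$. Put

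$$f^z(x)=\frac{\sigma\tau}{v}\sum_{b=1}^Dz_b\,\beta(Dx-b+1).$$

The amplitude $\sigma\tau/v$ is at most $\sigma\sqrt{c_0}\,D^{-s}$. Since $s\ge1/2$, this gives (a) for small $c_0$. Part (b) follows from $\int\beta^2\ge1/2$. The $D$ sampled bumps, divided by $v$, are orthonormal vectors. Completing them to an orthonormal basis gives (c).

For (d), the conditional law of $z_0$ given $Y_0$ is proportional to $\exp\langle\tau Y_0,z\rangle$. Its coordinates are independent with means $\tanh(\tau Y_{0b})$. Hence

$$E\langle z',z_0\rangle^2\le D+\tau^2D\,E|Y_0|^2\le D+2\tau^2D^2 .$$

The probability in (d) is thus at most $4/D+8\tau^2\le1/40$. ∎

We write $Y_t$ for the vector in (c) computed from sample $t$. The processes below ignore the residual vectors, so we count those as part of the procedure's randomization. Requirements (PC) and (FW) hold for every $f_0$, so they also hold when $f_0$ is drawn at random. We write $I(\cdot\,;\cdot)$ for mutual information and ${\rm KL}$ for Kullback–Leibler divergence.

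**Lemma A.4.** *Assume* (A.3), $\tau\le1/80$ *and* $D\ge256$, *and put* $\rho=\sigma\tau\sqrt D/(2\sqrt n)$. *Suppose that some procedure satisfies* (PC) *at* $\rho$, *or that some oracle procedure satisfies* (FW) *at* $\rho$. *Then* $\tau^4D\ge c_1\ln(e+k/D)$ *for an absolute constant* $c_1>0$.

*Proof.* Consider the oracle case first, with $f_0=0$. When all curves equal $f_0$, there is a $t\le k$ at which the first rejection occurs with probability at most $\alpha/k$. Replace curve $t$ by $f^z$, with $z$ uniform on $\mathcal Q$. The same event now has probability at least $1-\alpha$. The likelihood ratio has second moment $\cosh(\tau^2)^D\le\exp(\tau^4D/2)$. By the Cauchy–Schwarz inequality,

$$\exp(\tau^4D/2)\ge k(1-\alpha)^2/\alpha\ge4k/3,$$

which suffices.

Now consider (PC). Let $f_0=f^{z_0}$ with $z_0$ uniform on $\mathcal Q$. With independent $N(0,I_D/2)$ vectors $\zeta_1,\zeta_2$, write

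$$W=\tau z_0+\zeta_1,\qquad Y_0=W+\zeta_2 .$$

Let $Y^*=\tau z_0+\xi^*$ be a further, independent measurement of $f_0$.

The density of $(W_b,Y_b^*)$ with respect to the product of its marginals is $1+\tanh(2\tau W_b)\tanh(\tau Y_b^*)$. Its $\chi^2$ divergence is at most $4\tau^4EW_b^2\,EY_b^{*2}\le12\tau^4$. Since ${\rm KL}\le\chi^2$, and by the Gaussian channel bound,

$$I(W;Y^*)\le\iota:=12\tau^4D,\qquad I(W;Y_0)\le\tfrac D2\ln(2+2\tau^2)\le D .\tag{A.4}$$

Define a process recursively. Let $F_t=(Y_u,\phi_u)_{1\le u\le t}$. At time $t$, draw $z_t$ with fresh randomness from the conditional law of $z_0$ given $F_{t-1}$, and submit $f^{z_t}$. The whole run is a function of $Y_0$ and of variables independent of $(z_0,\zeta_1,\zeta_2,\xi^*)$.

In particular, Lemma A.3(d) gives $|z_t-z_0|^2\ge D$ with probability at least $39/40$. So curve $t$ is accepted with probability at most $1/3+1/40$. If the process is changed at time $t$ only, to submit $f_0$, the acceptance probability is at least $2/3$.

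Fix $t$ and write $F=F_{t-1}$. Let $g(F,W,y)$ be the conditional probability, given $(F,W)$, that the procedure accepts at time $t$ when shown $y$. Let $P$ be the law of $(F,W,Y^*)$ and $Q$ the law of $(F,W,Y_t)$. Each of $Y^*$ and $Y_t$ is conditionally independent of $(Y_0,U)$ given $(F,W)$. Therefore

$$E_Pg-E_Qg\ge1/4 .\tag{A.5}$$

Given $F$, the vector $Y_t$ is independent of $W$ and has the same law as $Y^*$. Also, $Y^*$ is conditionally independent of $F$ given $W$. Hence

$${\rm KL}(P\|Q)=I(W;Y^*\mid F)=I(W;Y^*)-I(F;Y^*)\le\iota .$$

Pinsker's inequality and (A.5) give $\iota\ge1/8$.

Put $\bar g(F,y)=E\{g(F,W,y)\mid F\}$. Then $E_P\bar g=E_Q\bar g=E_Qg$. The negative part of $\ln(dP/dQ)$ has $P$-mean at most $1$. By Markov's inequality, $P\{\ln(dP/dQ)>8(\iota+1)\}\le1/8$. Thus

$$\tfrac14\le E_P(g-\bar g)\le\tfrac18+e^{8(\iota+1)}E_Q|g-\bar g| .$$

A second use of Pinsker's inequality gives

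$$I(W;\phi_t\mid F_{t-1},Y_t)\ge2E_Q(g-\bar g)^2\ge e^{-16(\iota+1)}/32 .$$

Sum over $t$. The chain rule, the data processing inequality and (A.4) yield

$$k\,e^{-16(\iota+1)}/32\le I(W;F_k)\le I(W;Y_0)\le D .$$

Together with $\iota\ge1/8$, this proves the lemma. ∎

*Proof of Theorem 2.2.* Let $D$ be the least power of two with

$$D\ge\max\{(n^2/\ell)^{1/(4s+1)},\ n^{1/(2s+1)}\}.$$

For large $n$, we have $256\le D\le2n^{2/(4s+1)}\le n$. Hence $\ln(e+k/D)\ge\ell/2$.

Put $\tau^2=c_2nD^{-2s-1}$ with a small constant $c_2$. Then (A.3) holds, $\tau\le1/80$, and $\tau^4D\le c_2^2\ell<c_1\ell/2$. By Lemma A.4, neither requirement can be met at $\rho=\sigma\sqrt{c_2}\,D^{-s}/2$. ∎

*Proof of Corollary 2.1.* For $k\ge n$ we have $kn^{-2/(4s+1)}\ge k^{1/3}$, so $\ell\asymp\ell_k\asymp\ln k$. For $\ln k\le n^{1/(2s+1)}$,

$$\sqrt{\ln k/n}\le(\sqrt{\ln k}/n)^{2s/(4s+1)}\le n^{-s/(2s+1)} .$$

Combine Theorems 2.1 and 2.2. ∎

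In the next lemma, $d$ is Hamming distance. A *query* at $z\in\mathcal Q$ returns an independent Bernoulli variable with mean $p(z)$, where $p:\mathcal Q\to[0,1]$ is arbitrary and unknown.

**Lemma A.5.** *Let* $\lambda\ge16$ *and* $M\ge1$ *be integers with* $\lambda^{M+1}\le D$. *There is a randomized algorithm, depending only on* $(D,\lambda,M)$, *that receives* $z_0\in\mathcal Q$, *makes queries, and returns* $z^*\in\mathcal Q$. *For every* $p$ *it has these properties.*

(a) *For every* $z_0$, *the expected number of queries is at most* $\lambda^{3M^2/2}$.

(b) *For every* $z_0$, $\ P\{d(z^*,z_0)<\lambda^{M-1}\}\le10(M/\lambda)^{1/4}$.

(c) *If* $z_0$ *has law* $\nu(z)\propto\exp\langle h,z\rangle$ *with* $\sum_b|h_b|\le D\lambda^{-3}$, *then* $Ep(z^*)\ge Ep(z_0)-4M/\lambda$.

*Proof.* Let $\Lambda(u)=1/(1+e^{-u})$, and let $z^b$ be $z$ with coordinate $b$ flipped. For $\Psi:\mathcal Q\to\mathbb R$, the Glauber kernel $K_\Psi$ chooses $b$ uniformly and moves to $z^b$ with probability $\Lambda\{\Psi(z^b)-\Psi(z)\}$. It is reversible for the law proportional to $e^\Psi$, and

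$$(K_\Psi g-g)(z)=\frac1D\sum_b\Lambda\{\Psi(z^b)-\Psi(z)\}\{g(z^b)-g(z)\}.\tag{A.6}$$

Put $q_0=p$ and $\Psi_{-1}=0$, and write $K_j=K_{\Psi_j}$. For $j\ge0$, define

$$\Psi_j=\Psi_{j-1}+\lambda^{j-1}q_j,\qquad q_{j+1}=\lambda^{-j-1}\sum_{m=0}^{\lambda^{j+1}-1}K_j^mq_j .$$

Then $0\le q_j\le1$, and

$$0\le\Psi_j\le2\lambda^{j-1},\qquad|K_{j-1}q_j-q_j|\le\lambda^{-j}.\tag{A.7}$$

The last bound is trivial for $j=0$. For $j\ge1$ it follows by telescoping.

Define random maps $\mathcal A_j$ as follows. The map $\mathcal A_0$ is the identity. The map $\mathcal A_{j+1}$ draws $m$ uniformly from $\{0,\ldots,\lambda^{j+1}-1\}$, runs $m$ steps of $K_j$, and then applies $\mathcal A_j$. By induction, $Ep\{\mathcal A_j(z)\}=q_j(z)$. The algorithm returns $z^*=\mathcal A_M(z_0)$.

*Part (a).* We show that these maps can be simulated exactly from queries. For related coin constructions, see Gonçalves et al. (2017).

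A coin with mean $q_j(z)$ is obtained by running $\mathcal A_j$ from $z$ and querying the result. Suppose that every coin with mean $q_l(z)$, $l\le j$, costs at most $N_j$ queries on average. We may take $N_0=1$.

Put $B=\lambda^j$. The function $\Psi_j/B$ is a combination of $q_0,\ldots,q_j$ with nonnegative weights of sum at most $1$. So a coin with mean $\Psi_j(z)/B$ costs at most $N_j$ on average. If a Poisson(1) number of these coins is tossed, all fail with probability $\exp\{-\Psi_j(z)/B\}\ge e^{-1}$.

To decide on a move from $z$ to $z^b$, start a counter at $0$ and repeat the following trial. Choose $z$ or $z^b$ with equal probability, and do the Poisson experiment there. If all coins fail, add $1$ to the counter when $z$ was chosen, and subtract $1$ otherwise. Stop at $\pm B$, and move to $z^b$ if the counter ends at $B$.

The odds of an upward step are $e^{2x}$, where $2x=\{\Psi_j(z^b)-\Psi_j(z)\}/B$. By the gambler's ruin formulas, the counter ends at $B$ with probability $\Lambda(2Bx)$, as required. Its expected number of steps is $B\tanh(Bx)/\tanh x\le B^2$, with value $B^2$ at $x=0$.

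By Wald's identity, one step of $K_j$ costs at most $eB^2N_j$ queries on average. We may therefore take $N_{j+1}=4\lambda^{3j+1}N_j$. This gives

$$N_M=4^M\lambda^{(3M^2-M)/2}\le\lambda^{3M^2/2}.$$

*Part (b).* Let $S(u)=\ln(1+e^u)$, a convex function with $S'=\Lambda$. The divergence of Bernoulli$\{\Lambda(u)\}$ from Bernoulli$(1/2)$ equals $u\Lambda(u)-S(u)+S(0)$.

Fix $z$ and $b$, and put $u_l=\Psi_l(z^b)-\Psi_l(z)$, so that $u_{-1}=0$. Pinsker's inequality and convexity give

$$2\{\Lambda(u_j)-\tfrac12\}^2\le u_j\Lambda(u_j)-S(u_j)+S(0)\le u_j\Lambda(u_j)-\sum_{l=0}^j\Lambda(u_{l-1})(u_l-u_{l-1}).$$

Average over $b$. By (A.6), term $l$ of the sum becomes $\lambda^{l-1}(K_{l-1}q_l-q_l)(z)$. By (A.7), its absolute value is at most $1/\lambda$. Thus, for every $z$,

$$\frac2D\sum_b\big[\Lambda\{\Psi_j(z^b)-\Psi_j(z)\}-\tfrac12\big]^2\le(K_j\Psi_j-\Psi_j)(z)+\frac{j+1}\lambda .\tag{A.8}$$

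Consider the first stage of $\mathcal A_M$, which makes $m<\lambda^M$ steps of $K_{M-1}$, and condition on $m$. Let $\pi_i$ be the flip probability at step $i$, given the current state and the chosen coordinate. Take expectations in (A.8) along the chain. The first term on the right telescopes, so

$$2\sum_{i\le m}E(\pi_i-\tfrac12)^2\le2\lambda^{M-2}+M\lambda^{M-1}\le2M\lambda^{M-1}.$$

Let $X_1$ be the number of flips in this stage. Then $X_1-\sum_i\pi_i$ is a sum of martingale differences with variance at most $m$. By the Cauchy–Schwarz inequality,

$$E|X_1-m/2|\le\lambda^M\sqrt{M/\lambda}+\lambda^{M/2}.$$

Let $X_2$ count the steps of this stage that choose a previously chosen coordinate. Then $EX_2\le m^2/(2D)\le\lambda^{M-1}/2$. The later stages move the point by at most $\sum_{j=1}^{M-1}\lambda^j\le2\lambda^{M-1}$ flips. Hence

$$d(z^*,z_0)\ge m/2-X,\qquad X=|X_1-m/2|+2X_2+2\lambda^{M-1}.$$

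Put $\epsilon=(M/\lambda)^{1/4}\ge1/\lambda$. The bounds above give $EX\le5\epsilon^2\lambda^M$, so $P(X>\epsilon\lambda^M)\le5\epsilon$. Also $P(m<4\epsilon\lambda^M)\le5\epsilon$. Outside these two events, $d(z^*,z_0)\ge\epsilon\lambda^M\ge\lambda^{M-1}$.

*Part (c).* Let $\mu_j\propto e^{\Psi_j}$. For every law $\nu'$ on $\mathcal Q$,

$${\rm KL}(\nu'\|\mu_j)={\rm KL}(\nu'\|\nu)+E_{\nu'}\{\langle h,z\rangle-\Psi_j(z)\}+\text{const},$$

where the constant does not depend on $\nu'$. Take $\nu'=\nu K_j^m$ with $m<\lambda^{j+1}$. Since $\mu_j$ is invariant, ${\rm KL}(\nu'\|\mu_j)\le{\rm KL}(\nu\|\mu_j)$. Since ${\rm KL}(\nu'\|\nu)\ge0$, it follows that

$$E_\nu\Psi_j-E_{\nu'}\Psi_j\le E_\nu\langle h,z\rangle-E_{\nu'}\langle h,z\rangle\le\frac{2m}D\sum_b|h_b|\le2\lambda^{j-2}.$$

The middle inequality holds because a step at coordinate $b$ changes $\langle h,z\rangle$ by at most $2|h_b|$.

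Now $\Psi_j=\Psi_{j-1}+\lambda^{j-1}q_j$ and $0\le\Psi_{j-1}\le2\lambda^{j-2}$. Hence $E_\nu q_j-E_{\nu'}q_j\le4/\lambda$. Averaging over $m$ gives $E_\nu q_{j+1}\ge E_\nu q_j-4/\lambda$. Sum over $j<M$, and recall that $Ep(z^*)=E_\nu q_M$. ∎

*Proof of Theorem 2.3.* Let $D$ be the largest power of two with $D\le n^{1/(2s+1)}$. Put

$$\lambda=\big\lceil(\ln n)^2\,n^{2/\{(2s+1)^2A\}}\big\rceil,\qquad\tau=\tfrac12\lambda^{-3}.$$

It suffices to show that $\rho^{\rm fix}_{n,k}\ge c\lambda^{-9/2}\sqrt{D/n}$. If $\lambda^2>D$, then $\lambda^{-9/2}\sqrt{D/n}\le n^{-1/2}$, and the claim follows from Theorem 2.2.

Otherwise, let $M\ge1$ be the largest integer with $\lambda^{M+1}\le D$. Uniformly in $A$, we have $\lambda\to\infty$ and $M/\lambda\to0$, so (A.3) holds for large $n$. Moreover,

$$\lambda^{M-1}>D\lambda^{-3},\qquad2M^2\ln\lambda\le\frac{2(\ln D)^2}{\ln\lambda}\le A\ln n\le\ln k .$$

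Suppose that a fixed test satisfies (PC) at $\rho=\frac\sigma2\lambda^{-9/2}\sqrt{D/n}$. Let $f_0=f^{z_0}$ with $z_0$ uniform on $\mathcal Q$, and let $V$ consist of sample $0$ and $U_0$. Given $V$, each submission of $f^z$ is accepted independently with some probability $p(z)=p_V(z)$. So submissions serve as queries. By (PC), $Ep(z_0)\ge2/3$.

The law of $z_0$ given $V$ is proportional to $\exp\langle h,z\rangle$, with $h=\tau Y_0$. With probability tending to one, $|Y_0|\le2\sqrt D$. In that case $\sum_b|h_b|\le D\lambda^{-3}$. Lemma A.5(c), applied conditionally on $V$, gives $Ep(z^*)\ge2/3-o(1)$.

The process runs the algorithm during the first $k-1$ comparisons. If the algorithm has finished, the process submits $f^{z^*}$ at time $k$. In all remaining rounds it submits $f_0$.

By Lemma A.5(a) and Markov's inequality, the algorithm needs $k\ge\lambda^{2M^2}$ or more queries with probability at most $\lambda^{-1/2}$. By Lemmas A.5(b) and A.3(b), with probability $1-o(1)$,

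$$\|f^{z^*}-f_0\|\ge\sigma\tau\sqrt{\lambda^{M-1}/n}\ge\rho .$$

Hence $P\{E_k(\rho)\}\ge2/3-o(1)>\alpha$, a contradiction. ∎

*Proof of Theorem 2.4.* Let $D$ be the largest power of two with $D\le\min\{\sqrt k,n^{1/(2s+1)}\}$. It suffices to show that $\rho^{\rm cvx}_{n,k}\ge c\sqrt{D/n}$. For $D<256$ this follows from Theorem 2.2, so assume $D\ge256$. Put $\tau=\min\{1/80,\sqrt{c_0}\}$, so that (A.3) holds.

Suppose that a convex fixed test satisfies (PC) at $\rho=\sigma\tau\sqrt D/(160\sqrt n)$. Define $z_0$, $V$ and $p=p_V$ as in the preceding proof, with $p$ now defined on $[-1,1]^D$.

The function $p$ is a Gaussian smoothing of the indicator of a convex set. It is smooth, and is either positive or identically zero. It is log-concave, because convolution preserves log-concavity (Prékopa, 1973).

For the analysis only, let $z'$ be a conditionally independent copy of $z_0$ given $V$. Then

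$$E\{p(z_0)p(z')\}=E\big[E\{p(z_0)\mid V\}^2\big]\ge4/9 .$$

By Lemma A.3(d), with probability at least $39/40$ the point $z'$ lies in the convex set

$$\mathcal K=\{u\in[-1,1]^D:\langle u,z_0\rangle\le D/2\}.$$

The process runs projected stochastic gradient ascent, analyzed as in Zinkevich (2003). Start at $u_1=0$. At time $t$, draw $\vartheta_t$ uniformly from $[0,1]$ and submit $f^{x_t}$, where $x_t=z_0+\vartheta_t(u_t-z_0)$. Put $G_t=(1-\phi_t)(Y_t-\tau x_t)$. Let $u_{t+1}$ be the projection of $u_t+2G_t/\sqrt k$ on $\mathcal K$.

Condition on $(V,z_0,z')$, with $z'\in\mathcal K$ and $p>0$. Projection does not increase the distance to $z'$, so

$$|u_{t+1}-z'|^2\le|u_t-z'|^2-\frac4{\sqrt k}\langle G_t,z'-u_t\rangle+\frac4k|G_t|^2 .$$

We have $|u_1-z'|^2\le4D$ and $E|G_t|^2\le D$. Given the past and $\vartheta_t$, the mean of $G_t$ is $\nabla p(x_t)/\tau$. Summation gives

$$\sum_{t\le k}E\langle\nabla p(x_t),z'-u_t\rangle\le2\tau D\sqrt k .\tag{A.9}$$

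Log-concavity and $p\le1$ imply $\langle\nabla p(x),z'-x\rangle\ge p(x)\ln p(z')$. Also,

$$z'-u_t=(z'-x_t)-(1-\vartheta_t)(u_t-z_0).$$

Write $\tilde p(\vartheta)=p\{z_0+\vartheta(u_t-z_0)\}$. Given $u_t$, the mean of $\langle\nabla p(x_t),z'-u_t\rangle$ is then at least

$$\int_0^1\{\tilde p(\vartheta)\ln p(z')-(1-\vartheta)\tilde p'(\vartheta)\}\,d\vartheta=p(z_0)-\{1-\ln p(z')\}\int_0^1\tilde p\ \ge\ p(z_0)-\frac1{p(z')}\int_0^1\tilde p .$$

The last integral is the conditional probability of acceptance at time $t$. Since $2\tau D/\sqrt k\le1/40$, inequality (A.9) yields

$$\frac1k\sum_{t\le k}P(\phi_t=0\mid V,z_0,z')\ge p(z_0)p(z')-\frac1{40}.$$

This is trivially true when $p\equiv0$. Remove the conditioning, and discard the events $z'\notin\mathcal K$ and $\vartheta_t<1/40$. For some $t\le k$,

$$P(\phi_t=0,\ \vartheta_t\ge1/40)\ge4/9-3/40>1/3 .$$

Every $u\in\mathcal K$ has $|u-z_0|\ge\sqrt D/2$. So on this event $\|f_t-f_0\|\ge\rho$ by Lemma A.3(b), which contradicts (PC). The last assertion of the theorem follows from Proposition 2.1. ∎
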